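# How Closely Can Double Updating Follow the SVM?

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Updating Online Learning (DUOL) revises one old weight per trial, because old weights stop being optimal when new examples arrive. We determine how close to optimal such revisions can keep them. An algorithm changes at most $k$ weights in each of $T$ trials, on a sequence fixed in advance. After every trial, its expected objective is compared with that of the SVM without bias trained on all examples so far, with parameter $C\ge1$ and a kernel bounded by one. For $2\le k\le T/6$, the best worst-case ratio of primal objectives among randomized algorithms is $\Theta(1+C(T/k^2)^{1/3})$. Single updating has optimal ratio $\Theta(CT)$, and DUOL has ratio $\Omega(CT)$. A second update can therefore replace $T$ by $T^{1/3}$, but no constant number of updates can do better. The lower bound holds for the linear kernel on a separable sequence in dimension $4k-3$, even if the algorithm knows the sequence. For $2\le k\le\sqrt{T/5}$, the same rate is optimal for the dual objective, which limits the corrections that dual ascent can make to the classical mistake bound. When the examples arrive in random order, $\Theta(C^2)$ updates per trial are necessary and sufficient for a constant primal ratio on all data sets.

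**Keywords:** online learning, kernel method, support vector machines, bounded recourse, lower bounds

## 1. Introduction

A kernel based online learner stores its classifier as a weighted sum of past examples. The Perceptron and the Passive-Aggressive algorithm (Crammer et al., 2006) choose each weight once. Zhao, Hoi and Jin (2011) pointed out that these weights become outdated, and proposed DUOL, which also revises the weight of one earlier example. They measure the benefit by the increase of the dual SVM objective, and subtract the extra increase from the classical mistake bound.

This leaves open how much a revision can accomplish. The optimal weights at trial $t$ are those of the SVM trained on the first $t$ examples. We ask within what factor of that SVM an algorithm can stay, at every trial, when it changes at most $k$ weights per trial.

Table 1 gives the answer. It concerns the SVM without bias, $C\ge1$, kernels with $\kappa(x,x)\le1$, and sequences fixed in advance. Objectives are taken in expectation at each trial.

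| Algorithms | Primal ratio | Dual ratio |
|---|---|---|
| Best single updating | $\Theta(CT)$ | $\Theta(CT)$ |
| DUOL | $\Omega(CT)$ | $\Omega(T)$ |
| Best double updating | $\Theta(CT^{1/3})$ | $\Theta(CT^{1/3})$ |
| Best $k$-updating, $k\ge2$ | $\Theta(1+C(T/k^2)^{1/3})$ for $k\le T/6$ | $\Theta(C(T/k^2)^{1/3})$ for $k\le\sqrt{T/5}$ |

Table 1: Worst-case ratios to the SVM optimum. Lower bounds use the linear kernel and allow randomization. The primal upper bound for $k\ge2$ is randomized and uses the value of $T$. The other upper bounds are deterministic.

The main difficulty for a learner is that its classifier must remain good *while* its weights are being rewritten. Our lower bound uses groups of examples whose weights must stay nearly balanced, so that their common level can move only slowly. Our upper bound uses vector balancing to order the weight changes so that their side effects nearly cancel.

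We also study randomly permuted data, the protocol of the experiments of Zhao et al. (2011). There the dependence on $T$ disappears, and the optimal primal ratio for double updating is $\Theta(C)$.

Section 2 discusses earlier work. Section 3 proves the results of Table 1, and Section 4 treats random order. Section 5 describes limitations and open questions, and Section 6 concludes.

## 2. Related Work

Shalev-Shwartz and Singer (2006, 2007) interpreted online learning as incremental ascent in the SVM dual. Their framework covers updates of one, several or all weights. Zhao et al. (2011) gave a concrete two-weight rule, and showed that it gains more than a single update when a suitable conflicting example exists. These analyses bound the gain of individual trials. They do not determine what fraction of the optimum is attainable.

Incremental SVM training (Cauwenberghs and Poggio, 2000) maintains the exact solution without limiting the number of changed weights. LASVM (Bordes et al., 2005) makes a few two-weight steps per example, and was observed to be about as accurate as the SVM after one pass. Convergence rates for dual coordinate methods, such as those of Shalev-Shwartz and Zhang (2013), concern a fixed training set. We know of no earlier matching bounds for following the SVM of a growing training set with a limited number of changes per trial.

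Our question belongs to the study of consistent, or low-recourse, algorithms (Lattanzi and Vassilvitskii, 2017). The closest model is that of Dütting et al. (2024) for submodular maximization. They also limit the changes in every step and require an approximation in expectation at every step. The idea of moving between checkpoint solutions appears in their work. In their problem a constant number of changes gives a constant ratio, whereas in ours it does not.

Our primal algorithm relies on the vector balancing theorem of Kulkarni, Reis and Rothvoss (2024). We combine it with the bit-by-bit rounding of Lovász, Spencer and Vesztergombi (1986), and with the reduction from ordering to signing of Chobanyan (1994) and Harvey and Samadi (2014). Signing differences of consecutive vectors in this reduction is also known (Cooper et al., 2023). Section 4 uses a standard leave-one-out estimate (Joachims, 2000; Zhang, 2003).

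## 3. Multiple Updating on Arbitrary Sequences

We first treat DUOL and single updating. We then prove matching bounds for the primal objective, followed by the dual objective.

### 3.1 Preliminaries and Notations

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$. We represent an example $(x_t,y_t)$ by $z_t=y_t\kappa(x_t,\cdot)$. Thus $\|z_t\|\le1$, and the *margin* of a classifier $f$ on this example is $\langle f,z_t\rangle$. Any vectors in a Euclidean unit ball arise in this way from the linear kernel.

Fix $C\ge1$, and let $\ell(\mu)=[1-\mu]_+$ and $f(\alpha)=\sum_i\alpha_iz_i$. The primal and dual objectives are

$$P_t(f)=\frac12\|f\|^2+C\sum_{i\le t}\ell(\langle f,z_i\rangle),\qquad D(\alpha)=\sum_i\alpha_i-\frac12\|f(\alpha)\|^2 .$$

Their common optimal value is $\mathrm{OPT}_t=\min_fP_t(f)=\max_{\alpha\in[0,C]^t}D(\alpha)$. The choices $\alpha=(1,0,\dots,0)$ and $f=0$ show that

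$$1/2\le \mathrm{OPT}_t\le Ct. \tag{1}$$

A **$k$-updating algorithm** receives $z_t$, chooses its weight, and changes at most $k-1$ earlier weights. It may store all examples, randomize, and use unlimited computation. Let $\alpha^t$ be its weights after trial $t$, and write $f_t=f(\alpha^t)$ and $D_t=D(\alpha^t)$.

Its **primal ratio** is the supremum of $\mathbb E P_t(f_t)/\mathrm{OPT}_t$ over all sequences of length at most $T$ and all trials $t$. Its **dual ratio** is the supremum of $\mathrm{OPT}_t/\mathbb ED_t$, read as infinite if $\mathbb ED_t\le0$.

Statements about the dual require weights in $[0,C]$, and all our algorithms obey this constraint. The primal lower bounds allow arbitrary real weights. Throughout, $e_i$ denotes a standard basis vector and

$$\tau=(T/k^2)^{1/3}.$$

### 3.2 Motivation

DUOL discards any example that has zero hinge loss on arrival. Otherwise it maximizes $D$ over the new weight. If a stored example of margin at most one conflicts sufficiently with the new example, the maximization also includes the weight of one such example. In the worst case, this rule remains far from the SVM.

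**Proposition 1** *For $T\ge3$ and every conflict threshold $\rho\in[0,1)$, DUOL has primal ratio $\Omega(CT)$ and dual ratio $\Omega(T)$.*

**Proof** Present $r=\lfloor(T-1)/2\rfloor$ copies of $e_1$ and then $r$ copies of $e_2$. DUOL now has $f=e_1+e_2$. Present $z=(-1,-1,1)/\sqrt3$. The optimal change $d$ of the auxiliary weight is nonnegative, and we put $d=0$ if no double update occurs. The new weight is $\min\{C,1+(2+d)/\sqrt3\}\ge1$.

At least one of $e_1,e_2$ keeps its weight, so each of its copies has loss at least $1/\sqrt3$. The primal objective is therefore at least $Cr/\sqrt3$. The classifier $(1,1,2+\sqrt3)$ has objective less than $8$.

For the dual, present $r=\lfloor T/2\rfloor$ copies of $e_1$ and then $r$ copies of $-e_1$. The optimum is $2Cr$. If the two blocks have total weights $A$ and $B$, then

$$D=2A+(B-A)-\tfrac12(B-A)^2\le2A+\tfrac12. \tag{2}$$

DUOL stores only one copy of $e_1$, so $A\le C$. ■

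The next lemma gives a configuration in which old weights must change substantially. Let

$$v_1=(1,-2,0),\qquad v_2=(1,2,0),\qquad v_3=(-1,1,1/4).$$

For $u=Xv_1+Yv_2+Zv_3$, define

$$a=\langle u,v_1\rangle,\quad b=\langle u,v_2\rangle,\quad c=\langle u,v_3\rangle,\quad S=a+3b.$$

Direct calculation gives

$$S=12Y-4X,\qquad 3a+5b=16Y-4Z,\qquad 3a+b+4c=Z/4. \tag{3}$$

We use primes for the corresponding quantities of a second vector $u'$.

**Lemma 1** *Suppose that $Z=0$, that $a,b,a',b'\ge1/2$, and that $S'\ge8S/9$ and $Y'\le Y+S/108$. Then $c'\le-1/24$, whatever the value of $Z'$.*

**Proof** By (3), $16Y=3a+5b\le3S$ and $Z'\le4Y'$. Also $3a'+b'\ge S'/3$ and $S\ge2$. Hence

$$4c'\le Y'-\frac{S'}3\le\Big(\frac3{16}+\frac1{108}-\frac8{27}\Big)S=-\frac{43}{432}S\le-\frac16 .$$

■

**Theorem 1** *For $T\ge3$, the best primal ratio and the best dual ratio of a 1-updating algorithm are both $\Theta(CT)$.*

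**Proof** The upper bounds follow from (1) and the two choices of weights that prove it.

For the primal lower bound, present $r=\lfloor T/3\rfloor$ copies of each of $v_1/3$, $v_2/3$ and $v_3/3$, in that order. The classifier $(3,0,24)$ has no loss, so $\mathrm{OPT}_t<293$. Put $u=\mathbb Ef_{2r}/3$ and $u'=\mathbb Ef_{3r}/3$. Old weights never change, so $Z=0$, $Y'=Y$ and $S'=S$. By Lemma 1, one of the expected margins $a,b,a',b',c'$ is below $1/2$. At trial $2r$ or $3r$, the expected objective is thus at least $Cr/2$.

For the dual lower bound, use the sequence in (2). If $\mathbb ED_r>0$, then Jensen's inequality gives $\mathbb EA-(\mathbb EA)^2/2>0$, so $\mathbb EA<2$. Since $A$ cannot change afterwards, $\mathbb ED_{2r}\le9/2$, while $\mathrm{OPT}_{2r}=2Cr$. ■

### 3.3 A Lower Bound for the Primal Objective

To handle $k\ge2$, we replace each of $v_1$ and $v_2$ by a regular simplex shifted slightly in that direction. Moving the classifier along $v_1$ then requires a large change in all weights of the first simplex. These weights must stay close to one another, so the change takes many trials.

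**Theorem 2** *Let $2\le k\le T/6$. There is a separable sequence of at most $T$ examples in the unit ball of $\mathbb R^{4k-3}$, depending only on $k$ and $T$, with the following property. Every $k$-updating algorithm, even with arbitrary real weights, has a trial $t$ at which*

$$\mathbb EP_t(f_t)\ge10^{-5}\,C\tau\cdot\mathrm{OPT}_t .$$

**Proof** *The sequence.* Set

$$n=2(k-1),\quad r=\Big\lfloor\frac T{3n}\Big\rfloor,\quad m=\lfloor(r^2n)^{1/3}\rfloor,\quad\theta=\frac1{720m},\quad\varepsilon=\sqrt{\theta/n}.$$

Then $r\ge1$, $1\le m\le rn$ and $r/n\ge T/(24k^2)$. Let $s_i=e_i-\frac1n\mathbf 1\in\mathbb R^n$. Define two groups of $n$ examples, and one further example, by

$$(s_i,\,0,\,\varepsilon v_1),\qquad(0,\,s_i,\,\varepsilon v_2),\qquad z_*=(0,\,0,\,v_3/2).$$

They lie in a space of dimension $2(n-1)+3=4k-3$. Their norms are at most one, since $1-1/n+5\varepsilon^2\le1$ and $\|v_3\|\le2$.

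Present $r$ copies of every group example, followed by $m$ copies of $z_*$. The length is $2rn+m\le T$. The classifier whose last block is $(1,0,5)/\varepsilon$ and whose other blocks vanish has margin $1$ on both groups and margin $1/(8\varepsilon)\ge1$ on $z_*$. Thus, for all $t$,

$$\mathrm{OPT}_t\le13/\varepsilon^2=9360\,mn. \tag{4}$$

*Margins.* Let $A_i$ be the total weight on copies of the $i$-th example of the first group, and let $\mu_i$ be its margin. With bars denoting averages over $i$,

$$\mu_i=A_i-\bar A+\bar\mu. \tag{5}$$

For $0\le j\le m$, let $u_j$ be $\varepsilon$ times the expected last block of $f_{2rn+j}$. Define $X_j,Y_j,Z_j,a_j,b_j,c_j,S_j$ from $u_j$ as in Section 3.2. At trial $2rn+j$ we have $X_j=\theta\,\mathbb E\bar A$ and $a_j=\mathbb E\bar\mu$. The same relations hold for $Y_j$, $b_j$ and the second group. The expected margin on $z_*$ is $c_j/(2\varepsilon)$, and $Z_0=0$.

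*Case 1: at one of these $m+1$ trials, some group has expected average hinge loss above $1/2$.* Then $\mathbb EP_t(f_t)\ge Crn/2$. By (4), the ratio is at least $Cr/(18720m)\ge C(r/n)^{1/3}/18720$.

*Case 2: all these expected average losses are at most $1/2$.* Then $a_j,b_j\ge1/2$. Since $|\mu|\le\mu+2\ell(\mu)$, the first group satisfies

$$\mathbb E\,\frac1n\sum_i|\mu_i|\le a_j+1\le3a_j .$$

Consider the step from $j$ to $j+1$, and mark the later values by $+$. The arriving example is $z_*$, so at least $n-(k-1)=n/2$ of the $A_i$ are unchanged. For each unchanged index, (5) gives

$$|\bar A^+-\bar A|\le|\mu_i|+|\mu_i^+|+|\bar\mu|+|\bar\mu^+|.$$

Averaging over these indices yields $|\bar A^+-\bar A|\le\frac3n\sum_i(|\mu_i|+|\mu_i^+|)$. Take expectations, and argue in the same way for the second group:

$$|X_{j+1}-X_j|\le9\theta(a_j+a_{j+1}),\qquad|Y_{j+1}-Y_j|\le9\theta(b_j+b_{j+1}).$$

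Let $S^*=\max_jS_j$. Using $S_j=a_j+3b_j=12Y_j-4X_j$, we obtain

$$|S_{j+1}-S_j|\le72\theta S^*,\qquad|Y_{j+1}-Y_j|\le6\theta S^*.$$

Summing gives $|S_j-S_0|\le S^*/10$ for every $j$, so $S^*\le10S_0/9$. Consequently $S_m\ge8S_0/9$ and $Y_m\le Y_0+S_0/108$.

Lemma 1 now gives $c_m\le-1/24$. At the last trial, the copies of $z_*$ contribute at least $Cm/(48\varepsilon)\ge\frac12Cm\sqrt{mn}$ to the expected objective. By (4), the ratio is at least

$$\frac{C\sqrt{m/n}}{18720}\ge\frac{C(r/n)^{1/3}}{18720\sqrt2}.$$

In both cases, $r/n\ge T/(24k^2)$ completes the proof. ■

### 3.4 A Matching Algorithm for the Primal Objective

Our algorithm moves gradually between SVM solutions. To leave room for errors along the way, it uses solutions that aim at margin two. Define

$$P_t^\circ(f)=\frac12\|f\|^2+C\sum_{i\le t}[2-\langle f,z_i\rangle]_+,$$

$$Q_t=\min_fP_t^\circ(f)=\max_{\gamma\in[0,C]^t}\Big(2\|\gamma\|_1-\frac12\|f(\gamma)\|^2\Big).$$

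The sequence $Q_t$ is nondecreasing. For a dual maximizer $\gamma$, the primal minimizer is $f(\gamma)$, and for $t\ge1$,

$$3/2\le Q_t\le4\,\mathrm{OPT}_t,\qquad\|f(\gamma)\|^2\le2Q_t,\qquad\|\gamma\|_1\le Q_t. \tag{6}$$

The bounds on $Q_t$ follow from the weights $(1,0,\dots,0)$ and from $P_t^\circ(2f)\le4P_t(f)$. The norm bound holds because losses are nonnegative. For the last bound, scaling $\gamma$ down cannot increase its objective, so $\|f(\gamma)\|^2\le2\|\gamma\|_1$.

For a random vector $\xi$, define the norm $\|\xi\|_*=\sup_{\|w\|\le1}(\mathbb E\langle\xi,w\rangle^2)^{1/2}$. We use the following published result.

**Vector balancing theorem** (Kulkarni et al., 2024, Theorem 1) *For any $d_1,\dots,d_N$ in a Euclidean unit ball, there are random signs $\sigma_i\in\{-1,1\}$ such that $\mathbb E\exp(\langle\sum_{i\le j}\sigma_id_i,w\rangle^2/100)\le2$ for every $j$ and every unit vector $w$.*

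In particular, every signed prefix sum has $\|\cdot\|_*\le10$. Appendices A and B derive two consequences by the known techniques credited in Section 2.

**Lemma 2** *For $\gamma\in[0,C]^t$ and $0<\eta\le1$, there is a random $\hat\gamma\in[0,C]^t$ such that $\sum_i\lceil\hat\gamma_i/\eta\rceil\le2\|\gamma\|_1/\eta$ always, and $\|f(\hat\gamma)-f(\gamma)\|_*\le22\eta$.*

**Lemma 3** *For vectors $d_1,\dots,d_N$ of norm at most $\eta$, there is a random permutation $\pi$ such that, for every $j$,*

$$\Big\|\sum_{i\le j}d_{\pi(i)}-\frac jN\sum_{i\le N}d_i\Big\|_*\le21\eta.$$

The algorithm works in phases, with nondecreasing thresholds $V_j$ and lengths $m_j$ that we specify later. These will not depend on its random choices.

> **Algorithm 1: Balanced Updating**
>
> Start with $t_1=1$, $\gamma^0=\hat\gamma^0=0$ and $\eta_0=0$. Each example enters with weight zero. Phase $j$ begins when $z_{t_j}$ is received.
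>
> 1. Set $q_j=\min\{Q_{t_j},V_j\}$, $\eta_j=\sqrt{q_j/V_j}$ and $\bar\eta_j=\max\{\eta_{j-1},\eta_j\}$.
> 2. If $Q_{t_j}\le V_j$, let $\gamma^j$ be a dual maximizer for $Q_{t_j}$. Otherwise set $\gamma^j=0$ and call this target *truncated*.
> 3. Round $\gamma^j$ to $\hat\gamma^j$ by Lemma 2, with parameter $\eta_j$.
> 4. Split each coordinate of $\hat\gamma^j-\hat\gamma^{j-1}$ into the fewest equal moves of size at most $\bar\eta_j$. Add zero moves until there are $(k-1)m_j$ moves.
> 5. Order the moves by applying Lemma 3 to their effects on the classifier. Execute $k-1$ of them in each of the trials $t_j,\dots,t_j+m_j-1$.
> 6. Set $t_{j+1}=t_j+m_j$.

Within a phase, every weight moves monotonically between two values in $[0,C]$. By (6), $\|\gamma^j\|_1\le q_j$. Lemma 2, applied to both endpoints, bounds the number of nonzero moves by $4\sqrt{q_jV_j}$. Since $k\le2(k-1)$, step 4 is possible whenever

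$$m_j\ge8\sqrt{q_jV_j}/k. \tag{7}$$

**Lemma 4** *Assume (7), and write $g_j=f(\gamma^j)$. If $t$ is the $l$-th trial of phase $j$ and $\lambda=l/m_j$, then for every fixed sequence*

$$\mathbb EP_t(f_t)\le2(1-\lambda)P_t^\circ(g_{j-1})+2\lambda P_t^\circ(g_j)+3698\,Ct\bar\eta_j^2 .$$

**Proof** Write $f_t=g+\xi$ with $g=(1-\lambda)g_{j-1}+\lambda g_j$. Apply Lemma 3 conditionally on the rounded endpoints. Together with Lemma 2, it gives $\|\xi\|_*\le43\bar\eta_j$.

Since $\ell(\mu+x)\le[2-\mu]_++x^2$, we have

$$P_t(f_t)\le2P_t^\circ(g)+\|\xi\|^2+C\sum_{i\le t}\langle\xi,z_i\rangle^2 .$$

The vector $\xi$ lies in the span of $z_1,\dots,z_t$, so $\mathbb E\|\xi\|^2\le t\|\xi\|_*^2$. The last two terms therefore have expectation at most $2Ct(43\bar\eta_j)^2$. Convexity of $P_t^\circ$ finishes the proof. ■

**Theorem 3** *Let $k\ge2$. Run Algorithm 1 with $V_j=V=T/\tau$ and $m_j=\lceil8\tau\sqrt{q_j}\rceil$. Then, for every sequence and every $t\le T$,*

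$$\mathbb EP_t(f_t)\le(8+16000\,C\tau)\,\mathrm{OPT}_t .$$

**Proof** Since $V=k^2\tau^2=(kT)^{2/3}\ge1$, condition (7) holds and $q_j\ge1$. The quantities $q_j,\eta_j,m_j$ are nondecreasing. For $t$ in phase $j$, we have $t\bar\eta_j^2\le Tq_j/V\le\tau Q_t$.

We claim that each $g_i$ with a positive coefficient in Lemma 4 satisfies

$$P_t^\circ(g_i)\le(1+128C\tau)Q_t .$$

If target $i$ is truncated, then $Q_t>V$ and $P_t^\circ(g_i)=2Ct\le2C\tau Q_t$.

Otherwise $g_i$ minimizes $P^\circ_{t_i}$, where we put $t_0=0$ and $Q_0=0$. If $m_j=1$, then $\lambda=1$, $i=j$ and $t=t_j$, and the claim is immediate. If $m_j\ge2$, then $t-t_i\le2m_j\le32\tau\sqrt{q_j}$. By (6), each example after trial $t_i$ adds at most $C(2+\sqrt{2q_j})\le4C\sqrt{q_j}$ to the objective of $g_i$. This proves the claim.

Lemma 4 now gives $\mathbb EP_t(f_t)\le(2+3954C\tau)Q_t$, and $Q_t\le4\,\mathrm{OPT}_t$. ■

Theorems 2 and 3 establish the primal rate $\Theta(1+C\tau)$ for $2\le k\le T/6$. With $k=T$, the exact SVM can be maintained. Hence, for each fixed $R>8$, the least $k$ that achieves primal ratio $R$ is

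$$\Theta\big(\min\{T,\;C^{3/2}\sqrt T\}\big).$$

### 3.5 The Dual Objective and Mistake Bounds

We now turn to the objective on which the analysis of DUOL rests.

**Theorem 4** *Let $2\le k\le\sqrt{T/5}$. There is a sequence of length $T'\le T$ on which every $k$-updating algorithm with weights in $[0,C]$ and $\mathbb ED_t\ge0$ for all $t$ satisfies*

$$\mathbb ED_{T'}\le\frac{62}{C\tau}\,\mathrm{OPT}_{T'} .$$

*In particular, the dual ratio of every $k$-updating algorithm is at least $C\tau/62$.*

**Proof** Let $r=\lfloor(T/(5k^2))^{1/3}\rfloor$, $n=4k^2r^2$ and $m=2kr^2=r\sqrt n$. Present $r$ copies of each of $e_1,\dots,e_n$, followed by $m$ copies of $-\mathbf 1/\sqrt n$. The length is $T'=rn+m\le5k^2r^3\le T$. Giving every example weight $C$ produces $f=0$, so $\mathrm{OPT}_{T'}\ge Crn$.

Let $A_i$ be the total weight on $e_i$ after trial $rn$. The inequality $x-x^2/2\le1-x^2/4$ and the assumption $\mathbb ED_{rn}\ge0$ imply $\mathbb E\sum_iA_i^2\le4n$.

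After trial $T'$, let $\beta\sqrt n$ be the total weight of the last $m$ examples, and let $\mu_i$ be the margin on $e_i$. Then

$$D_{T'}=\sum_i\Big(\mu_i-\frac{\mu_i^2}2\Big)+(n+\sqrt n)\beta\le n-\frac14\sum_i\mu_i^2+2n\beta.$$

At most $km=n/2$ of the totals $A_i$ have changed. Each unchanged index has $\mu_i=A_i-\beta$, so $\mu_i^2\ge\beta^2/2-A_i^2$. Thus

$$D_{T'}\le n+\frac14\sum_iA_i^2+2n\beta-\frac{n\beta^2}{16}\le17n+\frac14\sum_iA_i^2 .$$

It follows that $\mathbb ED_{T'}\le18n$. Finally, $r\ge\tau/(2\cdot5^{1/3})$. ■

Theorem 4 limits the method of Zhao et al. (2011). That method certifies a nonnegative dual gain at every trial, and a gain of at least $1/2$ at each of the $M$ mistakes. It concludes that $M\le2\,\mathrm{OPT}-G$, where $M+G$ is at most twice the final dual value. On the sequence above, the correction $G$ cancels in expectation at most a fraction $62/(C\tau)$ of the classical bound $2\,\mathrm{OPT}$. This holds for every choice of auxiliary examples and step sizes.

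The optimal dual ratio is attained by a deterministic ascent rule that also retains the classical mistake bound.

> **Algorithm 2: Grid Updating**
>
> Let $C'=\lfloor2C\rfloor/2$. At trial $t$:
>
> 1. Predict with $f_{t-1}$. Give $z_t$ weight $1$ if $\langle f_{t-1},z_t\rangle\le0$, and weight $0$ otherwise.
> 2. Make $k-1$ successive moves, stopping early only if no move is available. Writing $\mu_i$ for the current margin of any example $i\le t$, the available moves are:
>    - raise $\alpha_i$ by $1/2$, if $\alpha_i<C'$ and $\mu_i\le1/2$;
>    - lower $\alpha_i$ by $1/2$, if $\alpha_i>0$ and $\mu_i\ge3/2$.

**Theorem 5** *For $k\ge2$, Algorithm 2 satisfies*

$$\mathrm{OPT}_t\le\big(12+22\,C(t/k^2)^{1/3}\big)D_t$$

*at every trial. If it makes $N$ moves in step 2 during $T$ trials, it makes at most $2\,\mathrm{OPT}_T-N/4$ mistakes.*

**Proof** Each mistake raises $D$ by at least $1/2$, and each move raises it by at least $1/4-1/8=1/8$. This proves the mistake bound. Also $D_t\ge1/2$ for $t\ge1$, because the first example receives weight one.

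Let $s\le t$ be the last trial at whose end no move is available. If there is none, take $s=0$, $f_0=0$ and $D_0=0$. At trial $s$, put $A=\sum_i\alpha_i$ and $F=\|f_s\|^2=\sum_i\alpha_i\mu_i$, so that $A=D_s+F/2$.

Every positive weight has margin below $3/2$. Hence $F\le3A/2$, which gives $F\le6D_s$. Every example with margin at most $1/2$ has weight $C'\ge2C/3$. These two facts give $C\ell(2\mu_i)\le\frac32\alpha_i(3-2\mu_i)$ for all $i\le s$. Therefore

$$P_s(2f_s)\le2F+\tfrac92A-3F=\tfrac92D_s+\tfrac54F\le12D_s .$$

Each trial after $s$ makes all $k-1$ moves, so $t-s\le8D_t/(k-1)\le16D_t/k$. Consequently,

$$\mathrm{OPT}_t\le P_t(2f_s)\le12D_t+C(t-s)\big(1+2\sqrt{6D_t}\big)\le\Big(12+\frac{102\,C\sqrt{D_t}}k\Big)D_t .$$

By (1), we also have $\mathrm{OPT}_t/D_t\le Ct/D_t$. Apply $\min\{x,y\}\le x^{2/3}y^{1/3}$ with $x=102C\sqrt{D_t}/k$ and $y=Ct/D_t$. ■

## 4. Multiple Updating in Random Order

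We now assume that a finite data set is presented in uniformly random order. The **random-order ratio** is the supremum of $\mathbb EP_t(f_t)/\mathbb E\,\mathrm{OPT}_t$ over all data sets and trials. The expectations include the permutation.

### 4.1 An Upper Bound Independent of the Sample Size

In random order, an SVM solution becomes outdated more slowly. The following leave-one-out estimate is proved in Appendix C.

**Lemma 5** *Let $h_s$ minimize $P_s^\circ$. For every position $p>s$,*

$$\mathbb E[2-\langle h_s,z_p\rangle]_+\le\frac{2\,\mathbb EQ_{s+1}}{s+1}.$$

**Theorem 6** *For $k\ge2$, Algorithm 1 with $V_j=\sqrt k\,t_j$ and $m_j=\lceil8t_j/\sqrt k\rceil$ has random-order ratio at most $8+10^6\,C/\sqrt k$.*

**Proof** Condition (7) holds because $q_j\le V_j$. The phase boundaries do not depend on the data, and $t_{j+1}\le7t_j$. Fix $t$ in phase $j$. For $i\in\{j-1,j\}$ with $i\ge1$, we have $t\le49t_i$. It follows that $t\bar\eta_j^2\le49Q_t/\sqrt k$.

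Consider such an index $i$ with a positive coefficient in Lemma 4. If its target is truncated, then $P_t^\circ(g_i)=2Ct\le98CQ_t/\sqrt k$. Otherwise $g_i=h_{t_i}$. In both cases,

$$P_t^\circ(g_i)\le P_t^\circ(h_{t_i})+98CQ_t/\sqrt k .$$

If $m_j=1$, then $i=j$ and $t=t_i$. If $m_j\ge2$, then $t-t_i\le2m_j\le32t_j/\sqrt k\le224t_i/\sqrt k$. Lemma 5 therefore gives

$$\mathbb EP_t^\circ(g_i)\le(1+546C/\sqrt k)\,\mathbb EQ_t .$$

The same bound holds for $i=0$ when its coefficient is positive. In that case $m_1\ge2$, so $t\le16/\sqrt k$ and $P_t^\circ(0)\le32C/\sqrt k$.

Average Lemma 4 over the permutation and use $Q_t\le4\,\mathrm{OPT}_t$. The coefficient of $C/\sqrt k$ is $4(2\cdot546+49\cdot3698)<10^6$. ■

### 4.2 A Lower Bound

**Theorem 7** *Every $k$-updating algorithm, even with arbitrary real weights, has random-order ratio at least $(C^2/k)^{1/3}/235$. For $k\ge2$, its ratio is also at least $c_kC$, where $c_k>0$ depends only on $k$.*

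**Proof** Take any integer $n\ge\max\{C,100k\}$ and the data set $s_i=e_i-\frac1n\mathbf 1$, $1\le i\le n$. Let $R\ge1$ be a finite bound on the ratio for this data set.

Consider trial $t=n-j$, at which $j\ge1$ examples are missing. The classifier with coordinate $1$ at received indices and $-t/j$ elsewhere has no loss. Hence $\mathrm{OPT}_t\le tn/(2j)$.

For the algorithm, index the weights by the examples and let $\beta=\frac1n\sum_i\alpha_i$. A received example has margin $\mu_i=\alpha_i-\beta$, and these margins sum to $j\beta$. Moreover, $\|f_t\|^2\ge j\beta^2$. Writing $B_j=\mathbb E\beta$, we obtain

$$B_j\le\sqrt R\,n/j. \tag{8}$$

Set $j_0=\lfloor n/(100\sqrt k)\rfloor$ and $j_1=\lfloor j_0/(6\sqrt R)\rfloor$. Suppose, for a contradiction, that $j_1>2Rn/C$. For $j_1\le j\le j_0$, we have $t\ge n/2$, and the expected total hinge loss is at most $Rtn/(2jC)\le t/4$. Summing over received examples gives

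$$jB_j\ge\frac{3t}4\ge\frac{3n}8,\qquad\mathbb E\sum_i|\mu_i|\le jB_j+\frac t2\le2jB_j. \tag{9}$$

Let $B^*=\max_{j_1\le j\le j_0}B_j$. Divide the corresponding trials into at most $8kj_0/n+1$ windows of length at most $\lfloor n/(4k)\rfloor$. In each window, at least $n/4$ previously received examples keep their weights. For each of them, the change of $\beta$ is minus the change of its margin. Averaging over these examples and using (9), we see that $B_j$ changes by at most $16j_0B^*/n$ from the start of a window to any trial in it. Thus

$$B^*-B_{j_0}\le16\Big(\frac{8kj_0^2}{n^2}+\frac{j_0}n\Big)B^*\le\frac{B^*}2 .$$

By (8), $B^*\le2\sqrt R\,n/j_0$. But (9) gives $B_{j_1}\ge\frac94\sqrt R\,n/j_0$, a contradiction.

Therefore $j_0/(6\sqrt R)\le j_1+1\le3Rn/C$, where we used $n\ge C$. Since $j_0\ge n/(200\sqrt k)$, we get $R^{3/2}\ge C/(3600\sqrt k)$. This proves the first claim.

For the second claim, use the examples of Theorem 2 with $T=6k$. They arrive in the order of that theorem with probability at least $1/(6k)!$. Conditionally on this order, both cases of that proof give a trial with expected objective at least $C/2$. In every order, (4) bounds the optimum by a quantity depending only on $k$. ■

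Thus the best random-order ratio is $\Theta(C)$ for every fixed $k\ge2$, including double updating. For every fixed $R>8$, the least $k$ that achieves random-order ratio $R$ is $\Theta(C^2)$.

## 5. Discussions and Future Directions

Our lower bounds concern SVM objectives and the mistake bounds certified through them. They are not lower bounds on the number of online mistakes, and they do not conflict with the good empirical accuracy reported for DUOL. The constants have not been optimized, and we report no experiments.

We have counted weight changes rather than computation. Algorithm 1 solves an SVM in every phase, and the signing procedure of Kulkarni et al. (2024) is inefficient. The linear-time procedure of Aden-Ali (2026) gives the same kind of prefix guarantee and can replace it, at the cost of changing constants.

Several questions remain open:

- We do not know whether a deterministic algorithm attains the rate of Theorem 3.
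- We have not determined the dual ratio for $k>\sqrt{T/5}$.
- In random order with $2\le k\le C^2$, our bounds that are uniform in $k$ leave a gap between $(C^2/k)^{1/3}$ and $(C^2/k)^{1/2}$.
- The lower bounds use the linear kernel, and a particular nonlinear kernel may permit smaller ratios.

## 6. Conclusions

We determined how closely an online learner can follow the SVM when it revises only a few weights per trial. On sequences fixed in advance, a second update lowers the optimal worst-case ratio from $\Theta(CT)$ to $\Theta(CT^{1/3})$. The improvement is achieved with randomization for the primal objective and deterministically for the dual objective. DUOL does not attain it, and any further constant number of updates changes only the constant factor. In random order, the optimal primal ratio for double updating is $\Theta(C)$.

## Appendix A. The Proof for Lemma 2

**Proof** Choose an integer $p\ge0$ such that $\delta_0=C2^{-p}\in(\eta/2,\eta]$, and an integer $L\ge0$ with $2^L\ge t$. Round every coordinate down to a multiple of $\delta_02^{-L}$. This changes the classifier by at most $\delta_0$ in norm.

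For $\delta=\delta_02^{-L},\dots,\delta_0/2$ in turn, pair the coordinates that are odd multiples of $\delta$. In each pair $(i,i')$, add $\sigma\delta$ to coordinate $i$ and subtract it from coordinate $i'$. Choose the signs $\sigma$ by the vector balancing theorem, applied to the vectors $(z_i-z_{i'})/2$ conditionally on the earlier steps. If one coordinate is unpaired, decrease it by $\delta$.

After this step, all coordinates are multiples of $2\delta$. They remain in $[0,C]$, because $C$ is a multiple of $2\delta$, and their sum has not increased. The change of the classifier has $\|\cdot\|_*\le20\delta+\delta$.

The total error is therefore at most $22\delta_0\le22\eta$. The final coordinates are multiples of $\delta_0$, so

$$\sum_i\lceil\hat\gamma_i/\eta\rceil\le\sum_i\hat\gamma_i/\delta_0\le2\|\gamma\|_1/\eta .$$

■

## Appendix B. The Proof for Lemma 3

**Proof** Subtract the mean from all vectors. Their sum is now zero, and their pairwise differences have norm at most $2\eta$. Given a random order, let $W_j$ be its prefix sums and let $K=\max_j\|W_j\|_*$.

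Pair consecutive vectors. Conditionally on the order, sign the differences within the pairs by the vector balancing theorem. The signed prefix sums $E_j$ satisfy $\|E_j\|_*\le20\eta$. Each pair now has one vector with a positive sign and one with a negative sign.

Form a new order by listing the positive vectors in order, then the unpaired vector if there is one, and then the negative vectors in reverse order. For $j\le\lfloor N/2\rfloor$, the first $j$ vectors sum to $(W_{2j}+E_j)/2$, and the last $j$ sum to $(W_{2j}-E_j)/2$. Since the total is zero, every prefix sum equals one of these up to sign. The new order thus has parameter at most $K/2+10\eta$.

Any initial order has $K\le2N\eta$. After $\lceil\log_2(2N)\rceil$ repetitions, $K\le21\eta$. ■

## Appendix C. The Proof for Lemma 5

**Proof** Let $\gamma$ and $h=f(\gamma)$ solve the problem defining $Q_{s+1}$. Let $F_i$ be $P^\circ_{s+1}$ with the loss of example $i$ removed, and let $h^{(i)}$ minimize $F_i$.

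The optimality conditions show that $h-\sum_{l\ne i}\gamma_lz_l=\gamma_iz_i$ is a subgradient of $F_i$ at $h$. Since $F_i$ is 1-strongly convex, $\|h-h^{(i)}\|\le\gamma_i$. By (6),

$$\sum_{i\le s+1}[2-\langle h^{(i)},z_i\rangle]_+\le\sum_{i\le s+1}[2-\langle h,z_i\rangle]_++\|\gamma\|_1\le\frac{Q_{s+1}}C+Q_{s+1}\le2Q_{s+1}.$$

By exchangeability, each term on the left has the same expectation as $[2-\langle h_s,z_p\rangle]_+$. ■
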